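# Locally Optimal Uncertainty Autoencoders Achieve Shannon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty autoencoder learns a measurement matrix by maximizing the mutual information between a datapoint and $m$ noisy linear measurements of it. This objective is not concave, and we ask how much a local maximum can lose. For any dataset of $N$ points, we show that every local maximum is as informative as the best encoder with arbitrarily many measurements and about $N^{-2/m}$ times the power. The additive error is the peak signal-to-noise ratio times a factor exponentially small in $m$. The power ratio $N^{-2/m}$ is optimal. For one-hot data the encoder is a codebook, and we obtain a local form of Shannon's coding theorem: at any rate below capacity, *every* codebook that locally maximizes mutual information has exponentially small error probability. The main tool is a version of Stam's inequality that survives conditioning on exponentially rare events.

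## 1 INTRODUCTION

Learned compressed sensing replaces a random measurement matrix with one fitted to data. The uncertainty autoencoder (UAE) of Grover and Ermon [1] fits it by the InfoMax principle [2]. It passes the data through a norm-constrained linear encoder, adds Gaussian noise, and reconstructs with a nonlinear decoder. Grover and Ermon relate the global optimum at high noise to principal component analysis (PCA). They also show that alternately encoding and decoding gives a Markov chain for sampling the data.

Training, however, is a local search. For linear decoders and squared error this is harmless, since all local optima are global [3]. With an optimal decoder, local optima are a recognized obstacle [4]. In this work, we ask what is guaranteed about a UAE that is only *locally* optimal, at finite noise and with far fewer measurements than data dimensions.

The answer comes from the Markov chain of [1]. One step of the chain produces two datapoints that explain the same measurement, and hence two candidate noise vectors. We show that the inner product of these vectors governs the curvature of the objective. We then show that it is exponentially unlikely to fall much below $mN^{-2/m}$, whatever the encoder and the dataset. This has three consequences.

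First, local optimality costs at most a factor of about $N^{2/m}$ in power, even against encoders of unlimited width (Theorem 1). A number of measurements logarithmic in $N$ and in the signal-to-noise ratio therefore makes every local optimum nearly global. For continuous data, $N$ can be replaced by a covering number.

Next, if some linear encoder separates the datapoints well, then every local optimum recovers them exactly with high probability (Theorem 2). For one-hot data, the resulting threshold is precisely the capacity of the Gaussian channel (Theorem 3). Thus a code needs neither randomness nor algebraic structure to achieve capacity. It is enough that no infinitesimal motion of its codewords increases the mutual information.

Finally, we construct datasets on which the factor $N^{-2/m}$ is attained (Theorem 4), and we show that the dependence on the signal-to-noise ratio cannot be removed (Proposition 1).

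## 2 PRELIMINARIES

Logarithms are natural, $h$ is differential entropy, and $\gamma$ is the standard Gaussian measure on $\mathbb R^m$, with density $\varphi$.

**Uncertainty autoencoders.** Let $X\sim Q_{\rm data}$ have bounded support of diameter $D$ in $\mathbb R^n$. An encoder $W\in\mathbb R^{m\times n}$ produces measurements
$$Y=WX+Z,$$
where $Z\sim\gamma$ is independent of $X$. We write $q$ for the density of $Y$. With an optimal decoder, the UAE objective is, up to a constant,
$$\max_W\ \mathcal I(W):=I(X;Y)\quad\text{subject to}\quad \|W\|_F\le k. \tag{1}$$
Noise of variance $\sigma^2$ is covered by replacing $k$ with $k/\sigma$. We call $\|W\|_F^2$ the *power* of $W$.

We compare $W$ with encoders $B$ that have any number of rows, each row receiving its own unit noise. The *peak signal-to-noise ratio* of $B$ is $\Gamma_B=\|B\|_{\rm op}^2D^2$.

**Information and estimation.** Let $\Sigma=\mathbb E[\operatorname{Cov}(X\mid Y)]$ be the error matrix of $W$. Then $\nabla\mathcal I(W)=W\Sigma$ [5]. Moreover, $\mathcal I$ is a concave function of $W^TW$ with gradient $\Sigma/2$ [6, 7, 8]. Hence, for every $B$,
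$$\mathcal I(B)\le \mathcal I(W)+\tfrac12\operatorname{tr}(B\Sigma B^T)-\tfrac12\operatorname{tr}(W\Sigma W^T). \tag{2}$$

**Entropy and transport.** We use three classical inequalities. Here $\mathsf W_2$ is the quadratic Wasserstein distance and $G\sim\gamma$ is independent of everything else.

- *Entropy power inequality* [9, 10]: $e^{2h(Y+\sqrt aG)/m}\ge e^{2h(Y)/m}+2\pi ea$ for every $Y$ in $\mathbb R^m$ with finite entropy and every $a>0$.
- *Talagrand's inequality* [11]: $\mathsf W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$.
- *Ornstein–Uhlenbeck flow* [12, 13]: if $\xi\sim\mu$ and $\mu^\tau$ is the law of $e^{-\tau}\xi+\sqrt{1-e^{-2\tau}}\,G$, then
$$\mathsf W_2^2(\mu,\mu^\tau)\le\tau\,\mathrm{KL}(\mu\|\gamma). \tag{3}$$

The last inequality follows by Cauchy–Schwarz from two facts in [12, 13]. The squared speed of the flow is at most the relative Fisher information, and the time integral of the latter is at most $\mathrm{KL}(\mu\|\gamma)$.

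## 3 LOCALLY OPTIMAL ENCODERS

We call a feasible $W$ *locally optimal* if there is a $\lambda\ge0$ such that
$$W\Sigma=\lambda W,\qquad \lambda k^2=\operatorname{tr}(W\Sigma W^T),\qquad \nabla^2\mathcal I(W)[\Delta,\Delta]\le\lambda\|\Delta\|_F^2\ \text{ whenever }\langle\Delta,W\rangle=0. \tag{4}$$
These are the usual first- and second-order necessary conditions for (1), with $\lambda=0$ in the interior. Every local maximum satisfies them.

**Joint training.** The definition also covers a decoder that is trained together with the encoder. For a finite dataset $\{x_i\}$, let $p_\theta(x_i\mid y)\propto\exp(\langle a_i,y\rangle+b_i)$. This family contains the posterior of $W$ at a parameter $\theta(W)$ that is continuous in $W$. The objective $\mathbb E\log p_\theta(X\mid Y)$ is concave in $\theta$, so at a joint local maximum $(W,\theta)$ the decoder is the posterior. For $W'$ near $W$, the nearby parameter $\theta+\theta(W')-\theta(W)$ gives the posterior of $W'$. Hence $W$ is a local maximum of (1).

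**One step of the chain.** Given $(X,Y)$, draw $X'$ from the posterior given $Y$, and set
$$Z'=Y-WX'.$$
Let $\mathbb P$ be the law of $(X,Y,X')$. The pairs $(X,Z)$ and $(X',Z')$ are i.i.d. given $Y$. In particular, $Z'\sim\gamma$ and $\Sigma=\frac12\mathbb E[(X-X')(X-X')^T]$. We call $\langle Z,Z'\rangle$ the *noise overlap*.

**Lemma 1.** *For every $W$ and every $v\in\mathbb R^n$,*
$$\sum_{j=1}^m\nabla^2\mathcal I(W)[e_jv^T,e_jv^T]=\tfrac12\,\mathbb E\big[\langle v,X-X'\rangle^2\,\langle Z,Z'\rangle\big].$$
*If $W$ is locally optimal and $v$ lies in the row space or in the kernel of $W$, this quantity is at most $m\lambda\|v\|^2$.*

The gain from sensing a new direction $v$ is thus the remaining uncertainty in that direction, discounted by the overlap.

The mean overlap is the Fisher information of $Y$, which Stam's inequality [10] bounds below by $me^{-2\mathcal I(W)/m}$. This is not enough for us, because the weight $\langle v,X-X'\rangle^2$ may be concentrated on rare decoding errors. The next lemma handles such weights.

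**Lemma 2.** *Let $\|W\|_F\le k$ and $0<t\le1/8$. Let $\nu$ be a probability measure with $d\nu/d\mathbb P\le e^{t^3m}$.*

*(a) Both $\mathbb E_\nu\|Z\|^2$ and $\mathbb E_\nu\|Z'\|^2$ are at most $m(1+t/2)^2\le m(1+2t)$.*

*(b) With $r_\nu=\min\{1,\,2\pi e\cdot e^{-2h_\nu(Y)/m}\}$, we have $\mathbb E_\nu\langle Z,Z'\rangle\ge m(r_\nu-3t)$.*

*(c) If the support of $Q_{\rm data}$ is covered by $N$ balls of radius $t\sqrt m/(2k)$, then*
$$\mathbb E_\nu\langle Z,Z'\rangle\ge m\,(N^{-2/m}-5t).$$

Taking $\nu$ to be a conditional law shows that the overlap falls below $m(N^{-2/m}-5t)$ with probability less than $e^{-t^3m}$.

## 4 THEORETICAL ANALYSIS

We now apply the two lemmas to information, recovery and coding. All proofs are in Appendix A.

### 4.1 The price of local optimality

**Theorem 1.** *Let $0<t\le1/8$. Suppose that $Q_{\rm data}$ is supported on $N$ points or, more generally, on $N$ balls of radius $t\sqrt m/(2k)$. Suppose that $\rho:=N^{-2/m}-5t>0$. Then every locally optimal $W\in\mathbb R^{m\times n}$ satisfies*
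$$\mathcal I(W)\ \ge\ \mathcal I(B)-\tfrac14\,\Gamma_B\,e^{-t^3m}$$
*for every $B$, with any number of rows, such that $\|B\|_F^2\le\rho k^2$.*

The bound does not involve the ambient dimension, and it requires no genericity or incoherence of the data. The competitor may be PCA, a random projection, or the global optimum at infinite width.

**Corollary 1.** *Let $\mathcal I^*$ be the supremum of $\mathcal I(B)$ over encoders of all widths with $\|B\|_F\le k$. Let $0<\varepsilon<1$, and let $N$ be as in Theorem 1 with $t=\varepsilon/10$. If*
$$m\ge\max\big\{4\varepsilon^{-1}\log N,\ 1000\,\varepsilon^{-3}\log(k^2D^2/\varepsilon)\big\},$$
*then every locally optimal $W$ has $\mathcal I(W)\ge(1-\varepsilon)\mathcal I^*-\varepsilon$.*

For example, for any distribution on $s$-sparse vectors in the unit ball, $m=O_\varepsilon(s\log(n(2+k)))$ measurements suffice. Up to the dependence on the signal-to-noise ratio, this is the familiar scale of compressed sensing with random matrices.

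### 4.2 Exact recovery

The quantity $\mathbb P(X'\ne X)$ is the error probability of decoding by posterior sampling. It is an upper bound on the error probability of the maximum a posteriori decoder. For $P>0$, write $C=\frac12\log(1+P)$.

**Theorem 2.** *Let $Q_{\rm data}$ be supported on $N\ge2$ points. Suppose that some $B$, with any number of rows and $\|B\|_F\le k$, satisfies $\|B(x-x')\|^2\ge2mP$ for all distinct datapoints $x,x'$. Suppose that $R:=\frac1m\log N<C$, and put $\delta=e^{-2R}-e^{-2C}$. Then every locally optimal $W\in\mathbb R^{m\times n}$ satisfies*
$$\mathbb P(X'\ne X)\le\frac8\delta\cdot\frac{\Gamma_B}{2mP}\cdot e^{-\delta^3m/512}.$$

### 4.3 Locally optimal codes

Let $X$ be uniform on the standard basis of $\mathbb R^N$, with $N\ge2$, and let $k^2=NmP$. The columns of $W$ are now $N$ arbitrary codewords in $\mathbb R^m$. The constraint in (1) says that their average power per coordinate is at most $P$. This is the classical Gaussian channel, and $C$ is its capacity.

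**Theorem 3.** *Every locally optimal codebook has the following properties.*

*(a) If $R=\frac1m\log N<C$ and $\delta=e^{-2R}-e^{-2C}$, then*
$$\mathbb P(X'\ne X)\le\frac8\delta\,e^{-\delta^3m/512}.$$

*(b) At every rate,*
$$\mathcal I(W)\ge\min\{\log N,\ mC\}-c_P\,m^{2/3},$$
*where $c_P$ depends only on $P$.*

No codebook has mutual information above $\min\{\log N,mC\}$. Part (b) therefore says that all local optima are globally optimal to first order, on both sides of capacity. By the converse to the coding theorem, the range of rates in part (a) cannot be extended past $C$.

## 5 WORST-CASE DATASETS

Theorem 3 might suggest that local optima lose nothing to first order on any dataset. This is false: the power ratio in Theorem 1 is optimal at every rate.

**Theorem 4.** *Let $R>0$ and $e^{-2R}<\rho\le1$. There is an $\eta>0$ such that the following holds for all large $m$. There are a uniform distribution on $N=e^{(R+o(1))m}$ points in $\mathbb R^{2m}$, a budget $k$, a local maximum $W$ of (1), and an encoder $B$ with $m$ rows, such that*
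$$\|B\|_F^2\le\rho k^2,\qquad \Gamma_B=O(m^2),\qquad \mathcal I(B)\ge\mathcal I(W)+\eta m.$$

The dataset is a union of roughly Gaussian clusters stretched along different subspaces, a high-dimensional relative of the two-cluster example in [1]. Each datapoint contains a weak copy of a signal and a strong copy that is rotated according to its cluster. An encoder that reads the weak copy is trapped, because a small amount of the strong copy mostly acts as interference.

The additive term in Theorem 1 cannot be dropped either.

**Proposition 1.** *For all integers $m\ge3$ and $K\ge2$ and every $\rho>0$, there are a uniform distribution on at most $2m^2K$ points, a budget $k$, and a local maximum $W$ of (1) with $\mathcal I(W)\le\log(2m^2)+1$, while a one-row encoder of power $\rho k^2$ has information at least $\log K-1$.*

With $K=\lceil e^{\sqrt m}\rceil$ we have $N^{-2/m}\to1$, yet this local maximum retains a vanishing fraction of the available information. So the number of measurements in Corollary 1 must depend on $kD$ as well as on $N$.

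## 6 RELATED WORK

**Autoencoders.** Baldi and Hornik [3] determined the landscape for linear encoders and linear decoders. The analysis in [1] permits nonlinear decoders but concerns global optima. For noiseless softmax models with free features, Zhu et al. [14] proved that local optima are global when the feature dimension exceeds the number of classes. Our guarantees are approximate and concern noisy measurements, but they need a dimension that is only logarithmic in $N$.

**Mutual information maximization.** The derivatives of $\mathcal I$ and its concavity in $W^TW$ are known [5, 6, 7, 8]. Lemma 1 is a form of the Hessian in [6], written with two posterior samples. Concavity has been used to find globally optimal precoders when there is no rank constraint [15]. For compressive designs, Carson et al. [4] characterize stationary points and note that gradient methods may be trapped. We know of no earlier guarantee for all local maxima of (1) on arbitrary data with $m\ll n$.

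**Low-rank factorization.** Problem (1) is a Burer–Monteiro factorization [16] of a concave program. Rank-deficient second-order points of such problems are global optima [17], but this says nothing about a wide matrix of full row rank. The closest result in spirit is that of Mei, Misiakiewicz, Montanari and Oliveira [18]. They show that rank-$m$ local maxima of MaxCut-type semidefinite programs are within $1/(m-1)$ of the optimum, relative to the range of the objective. We borrow from this literature the idea of averaging the second-order condition over perturbations that point toward a competitor. Their objective is linear in the Gram matrix. For ours, the curvature in the Gram matrix is the main difficulty, and Lemma 2 is what controls it.

**Learned codes.** Training codebooks as noisy autoencoders was popularized by O'Shea and Hoydis [19]. Devroye et al. [20] examined the loss landscapes of learned codes and found evidence of local optima. When the dimension is unrestricted, the globally smallest error probability is attained by the simplex [21]. To our knowledge, Theorem 3 is the first result showing that local optimality alone implies reliability up to capacity.

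**Techniques.** Controlling an overlap by perturbing a log-partition function is standard for spin glasses [22]. Adding a little noise in order to apply the entropy power inequality is familiar from Ozarow's converse [23]. Lemma 2 combines these ideas through the transport bound (3). The proof of Theorem 4 uses expected determinants over signed permutations, as in [24], and a standard resolvability estimate [25].

## 7 CONCLUSION

We showed that the local optima of an uncertainty autoencoder are controlled by the noise overlap of its own Markov chain. The worst-case price of local optimality is a factor $N^{2/m}$ in power, and for free codebooks local optimality already achieves capacity.

The results have limits. They concern the optimal decoder, and do not cover a Gaussian decoder of fixed variance. The constants are too large to be informative at the values of $m$ used in the experiments of [1]. Theorem 3 does not give efficient codes, since the codebook is stored explicitly. It would be interesting to know whether the exponent $\delta^3$ can be improved to $\delta^2$, the order attained by the best codes near capacity.

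## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

We have $\mathcal I(W)=h(Y)-\frac m2\log2\pi e$ and $q(y)=\mathbb E\,\varphi(y-WX)$. Since $X$ is bounded, $q$ and its derivatives have Gaussian decay, while $\log q$ and $\nabla\log q$ grow polynomially. This justifies the differentiation and integration by parts below.

Put $V=\langle v,X\rangle$ and $V'=\langle v,X'\rangle$. Differentiating along $W+\epsilon e_jv^T$ at $\epsilon=0$ gives
$$\dot q=q\,\mathbb E[VZ_j\mid Y=y],\qquad \ddot q=\partial_j^2\,\mathbb E[V^2\varphi(y-WX)].$$
Since $\int\ddot q=0$, the second derivative of the entropy is $-\int\ddot q\log q-\int\dot q^2/q$. Integrate the first term by parts once, using $\partial_j\log q=-\mathbb E[Z_j\mid Y=y]$. We obtain
$$
\begin{aligned}
\nabla^2\mathcal I(W)[e_jv^T,e_jv^T]
&=\mathbb E\big[\mathbb E[V^2Z_j\mid Y]\,\mathbb E[Z_j\mid Y]-\mathbb E[VZ_j\mid Y]^2\big]\\
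&=\mathbb E[(V^2-VV')Z_jZ_j']=\tfrac12\mathbb E[(V-V')^2Z_jZ_j'].
\end{aligned}
$$
The last two steps use that $(X,Z)$ and $(X',Z')$ are i.i.d. given $Y$. Summing over $j$ gives the identity.

Now let $W$ be locally optimal. If $Wv=0$, then $\langle e_jv^T,W\rangle=0$, and (4) bounds each term by $\lambda\|v\|^2$.

If $v$ is in the row space of $W$, then $\Sigma v=\lambda v$ by (4). Apply (2) with $B=W+\epsilon e_jv^T$. The two sides agree to first order in $\epsilon$. Comparing second-order terms bounds the Hessian term by $v^T\Sigma v=\lambda\|v\|^2$. ∎

### A.2 Proof of Lemma 2

Write $\kappa=t^3m$ and $\|\xi\|_\nu=(\mathbb E_\nu\|\xi\|^2)^{1/2}$. All entropies below are finite, because the densities are bounded and the second moments are finite.

**Part (a).** The law of $Z$ under $\nu$ has relative entropy at most $\kappa$ with respect to $\gamma$. By Talagrand's inequality and $2t\le1/4$,
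$$\|Z\|_\nu\le\sqrt m+\sqrt{2\kappa}\le\sqrt m\,(1+t/2).$$
The same argument applies to $Z'$.

**Part (b).** We construct a perturbation $\tilde Y$ of $Y$. In distribution it adds independent noise, so it raises the entropy. Pointwise it is close to $Y+tZ$, so its effect on $\log q$ is governed by the overlap.

*Step 1: the perturbation.* Let $\mu_x$ be the law of $Z$ given $X=x$ under $\nu$. Under $\mathbb P$, the noise $Z$ is independent of $X$. The chain rule therefore gives $\mathbb E_\nu\mathrm{KL}(\mu_X\|\gamma)\le\kappa$.

Let $\tau=\log(1+t)\le t$. Choose optimal couplings of $\mu_x$ and $\mu_x^\tau$, measurably in $x$. Given $(X,Z,X')$, draw $\hat Z$ from the conditional law of this coupling given $(X,Z)$. Use the same kernel under both $\nu$ and $\mathbb P$, defining it arbitrarily on $\nu$-null sets. The density $d\nu/d\mathbb P$ is unchanged by this extension.

By (3), the displacement $U=\hat Z-Z$ satisfies $\|U\|_\nu^2\le t\kappa=t^4m$. Define
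$$\tilde Y=WX+(1+t)\hat Z,\qquad H=\tilde Y-Y=tZ+(1+t)U.$$
Under $\nu$ and given $X$, the vector $(1+t)\hat Z$ has the law of $Z+\sqrt{2t+t^2}\,G$. Thus $\tilde Y$ has the law of $Y+\sqrt{2t+t^2}\,G$.

Since $r_\nu\le1$, we have $1+(2t+t^2)r_\nu\ge(1+tr_\nu)^2$. The entropy power inequality now gives
$$h_\nu(\tilde Y)-h_\nu(Y)\ge\tfrac m2\log\big(1+(2t+t^2)r_\nu\big)\ge m\log(1+tr_\nu)\ge mtr_\nu-\tfrac12t^2m. \tag{5}$$

*Step 2: change of measure.* Under $\mathbb P$, the law of $X'$ given $(X,Y,\tilde Y)$ is the posterior $\varphi(Y-Wx')\,Q_{\rm data}(dx')/q(Y)$. Hence
$$\Lambda=\frac{q(Y)}{q(\tilde Y)}\cdot\frac{\varphi(\tilde Y-WX')}{\varphi(Y-WX')}=\frac{q(Y)}{q(\tilde Y)}\exp\Big(-\langle H,Z'\rangle-\tfrac12\|H\|^2\Big)$$
has mean $1$ under $\mathbb P$. By Jensen's inequality, $\mathbb E_\nu\log\Lambda\le\log\mathbb E_\nu\Lambda\le\kappa$.

Nonnegativity of relative entropy gives $-\mathbb E_\nu\log q(\tilde Y)\ge h_\nu(\tilde Y)$. The density of $Y$ under $\nu$ is at most $e^\kappa q$, so $\mathbb E_\nu\log q(Y)\ge-h_\nu(Y)-\kappa$. Combining these three inequalities,
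$$\mathbb E_\nu\langle H,Z'\rangle+\tfrac12\|H\|_\nu^2\ge h_\nu(\tilde Y)-h_\nu(Y)-2\kappa. \tag{6}$$

*Step 3: error terms.* By part (a) and $t\le1/8$,
$$(1+t)\|U\|_\nu\|Z'\|_\nu\le\tfrac98\cdot\tfrac{17}{16}\,t^2m\le1.2\,t^2m,$$
$$\tfrac12\|H\|_\nu^2\le\tfrac12\big(\tfrac{17}{16}+\tfrac9{64}\big)^2t^2m\le0.75\,t^2m,\qquad 2\kappa\le0.25\,t^2m.$$
Substituting $H=tZ+(1+t)U$ and (5) into (6) yields
$$t\,\mathbb E_\nu\langle Z,Z'\rangle\ge mtr_\nu-(0.5+1.2+0.75+0.25)\,t^2m.$$
Dividing by $t$ proves (b).

**Part (c).** Let $\bar X$ be the center of the first covering ball that contains $X$. Then $\|W(X-\bar X)\|\le t\sqrt m/2$, so $\|Y-W\bar X\|_\nu\le\sqrt m\,(1+t)$ by part (a). The variable $\bar X$ takes at most $N$ values, and Gaussians maximize entropy at a given second moment. Therefore
$$h_\nu(Y)\le\log N+h_\nu(Y-W\bar X)\le\log N+\tfrac m2\log\big(2\pi e(1+t)^2\big).$$
It follows that $r_\nu\ge N^{-2/m}(1+t)^{-2}\ge N^{-2/m}-2t$, and (c) follows from (b). ∎

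### A.3 Proof of Theorem 1 and Corollary 1

We first show that, under the hypotheses of Theorem 1, every matrix $B$ with $n$ columns satisfies
$$\operatorname{tr}(B\Sigma B^T)\le\frac\lambda\rho\,\|B\|_F^2+\tfrac12\Gamma_B\,e^{-t^3m}. \tag{7}$$

Let $\Pi$ be the orthogonal projection onto the row space of $W$. Put $B_\perp=B(I_n-\Pi)$ and
$$w=\tfrac12\|B_\perp(X-X')\|^2\le\tfrac12\Gamma_B.$$
Since $\Sigma\Pi=\lambda\Pi$ by (4),
$$\operatorname{tr}(B\Sigma B^T)=\lambda\|B\Pi\|_F^2+\mathbb Ew.$$
If $\mathbb Ew\le\frac12\Gamma_Be^{-t^3m}$, then (7) follows because $\rho\le1$.

Otherwise, the measure $d\nu=(w/\mathbb Ew)\,d\mathbb P$ satisfies the hypothesis of Lemma 2. Apply Lemma 2(c), and then Lemma 1 to each row of $B_\perp$:
$$m\rho\,\mathbb Ew\le\mathbb E[w\,\langle Z,Z'\rangle]\le m\lambda\|B_\perp\|_F^2.$$
As $\|B\|_F^2=\|B\Pi\|_F^2+\|B_\perp\|_F^2$, inequality (7) follows in this case too.

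If $\|B\|_F^2\le\rho k^2$, the first term on the right of (7) is at most $\lambda k^2=\operatorname{tr}(W\Sigma W^T)$. Substituting (7) into (2) proves Theorem 1.

For the corollary, the first condition on $m$ gives $N^{-2/m}\ge1-\varepsilon/2$, so $\rho\ge1-\varepsilon$. Given $\|B\|_F\le k$, apply the theorem to $\sqrt\rho B$. Concavity in $B^TB$ gives $\mathcal I(\sqrt\rho B)\ge\rho\,\mathcal I(B)$. The second condition on $m$ bounds the additive term by $\frac14k^2D^2e^{-t^3m}\le\varepsilon$. ∎

### A.4 Proof of Theorem 2

Let $p=\mathbb P(X'\ne X)$, $t=\delta/8<1/8$, and
$$\rho=N^{-2/m}-5t=\frac1{1+P}+3t.$$
Since $\Gamma_B\ge2mP$, the claim is immediate if $p<e^{-t^3m}$. Otherwise Lemma 2 applies to $\nu=\mathbb P(\,\cdot\mid X'\ne X)$.

We have $W(X-X')=Z'-Z$, and $\nu$ is symmetric in $Z$ and $Z'$. So (4) gives
$$\lambda k^2=\tfrac12\mathbb E\|Z-Z'\|^2=p\,\big(\mathbb E_\nu\|Z\|^2-\mathbb E_\nu\langle Z,Z'\rangle\big). \tag{8}$$
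By Lemma 2, the right side is at most $pm(1+2t-\rho)$. On the other hand,
$$\operatorname{tr}(B\Sigma B^T)=\tfrac12\mathbb E\|B(X-X')\|^2\ge pmP.$$
Multiplying (7) by $\rho\le1$ and inserting both bounds gives
$$pm\,\big[\rho(1+P)-1-2t\big]\le\tfrac12\Gamma_B\,e^{-t^3m}.$$
The bracket equals $t(1+3P)\ge tP$, which proves the theorem. ∎

### A.5 Proof of Theorem 3

**Part (a).** Apply Theorem 2 with $B=\sqrt{mP}\,I_N$. This matrix has $\|B\|_F=k$ and $\Gamma_B=2mP$, and all its squared pairwise distances equal $2mP$.

**Part (b).** Let $p=\mathbb P(X'\ne X)\in(0,1)$ and $\nu=\mathbb P(\,\cdot\mid X'\ne X)$. Let $\imath=\log(\varphi(Z)/q(Y))$, so that $\mathcal I(W)=\mathbb E\,\imath$.

*Correct decoding.* Write $\pi=\mathbb P(X'=X\mid X,Y)$. Then $\imath=\log(N\pi)$, and
$$\mathbb E[\imath\,\mathbf 1\{X'=X\}]=(1-p)\log N+\mathbb E[\pi\log\pi]\ge(1-p)\log N-1.$$
It therefore suffices to show that
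$$p\,\mathbb E_\nu\imath\ge p\,mC-O_P(m^{2/3}). \tag{9}$$
Define $t$ by $p=e^{-t^3m}$, and let $t_0=P/(8(1+P))$.

*The case $t>t_0$.* Since $\mathbb Ee^{-\imath}=1$, Jensen's inequality gives $\mathbb E_\nu\imath\ge\log p$. Hence $p\,\mathbb E_\nu\imath\ge-1$. Also $p\,mC\le mCe^{-t_0^3m}=O_P(1)$. This proves (9).

*The case $t\le t_0$.* Sum Lemma 1 over an orthonormal basis of $\mathbb R^N$ whose vectors lie in the row space or in the kernel of $W$. Since $\|X-X'\|^2=2\cdot\mathbf 1\{X'\ne X\}$, we get
$$p\,\mathbb E_\nu\langle Z,Z'\rangle\le mN\lambda=\lambda k^2/P.$$
Together with (8) and Lemma 2(a), this gives
$$(1+P)\,\mathbb E_\nu\langle Z,Z'\rangle\le\mathbb E_\nu\|Z\|^2\le m(1+2t).$$
Lemma 2(b) then shows that $r_\nu\le\frac1{1+P}+5t<1$. By the definition of $r_\nu$,
$$h_\nu(Y)-\tfrac m2\log2\pi e\ge mC-\tfrac52(1+P)mt.$$
Using $-\mathbb E_\nu\log q(Y)\ge h_\nu(Y)$ and Lemma 2(a) once more,
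$$\mathbb E_\nu\imath\ge h_\nu(Y)-\tfrac m2\log2\pi e-mt\ge mC-4(1+P)mt.$$
Finally, $p\,mt=m^{2/3}\,p\,(\log(1/p))^{1/3}\le m^{2/3}$. This proves (9). ∎

### A.6 Proof of Theorem 4

Let $P'=e^{2R}-1$. Choose $0<P<P'$ and $c>0$ such that
$$c^2<1+P,\qquad P'/c^2\le\rho P.$$
This is possible because $P'/(c^2P)\to e^{-2R}<\rho$ as $P\uparrow P'$ and $c^2\uparrow1+P$. Set $k^2=mP$. The dataset will be
$$\{(g,\,cOg):g\in\mathcal C,\ O\in\mathcal O\},$$
where $\mathcal C\subset\mathbb R^m$ is a codebook and $\mathcal O$ is a set of signed permutation matrices.

Write $W=(A_1,A_2)$ in square blocks. Then $WX=M_Og$ with $M_O=A_1+cA_2O$. Define
$$f_O(W)=\tfrac12\log\det(I_m+M_OM_O^T),\qquad \beta(W)=\|A_2\|_F^2/m.$$
We first show that the average of $f_O$ has a barrier in $\beta$. We then choose $\mathcal O$ and $\mathcal C$ so that $\mathcal I$ inherits this barrier.

**Step 1: an expected determinant.** Let $O$ be a uniform signed permutation, so that $Oe_j=\epsilon_je_{\pi(j)}$. Suppose that $\beta=\beta(W)<\min\{P,2/c^2\}$. Put $\alpha=P-\beta\ge\|A_1\|_F^2/m$ and $b=c^2\beta$.

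For $S,S'\subset[m]$, let $\omega(S,S')\ge0$ be the Gram determinant of the columns of $A_1$ indexed by $S$ together with the columns of $cA_2$ indexed by $S'$. The empty determinant is $1$. Expanding in principal minors and applying the AM–GM inequality gives, for $x,y\ge0$,
$$\sum_{S,S'}\omega(S,S')\,x^{|S|}y^{|S'|}=\det(I_m+xA_1A_1^T+yc^2A_2A_2^T)\le(1+x\alpha+yb)^m. \tag{10}$$

Similarly, $\det(I_m+M_OM_O^T)$ is the sum of the squared norms of the wedge products of all sets of columns of $M_O$. Expand each wedge product multilinearly. Averaging over the signs $\epsilon_j$ removes the cross terms, so
$$\mathbb E\det(I_m+M_OM_O^T)=\sum_{S,S'}\omega(S,S')\Pr\big(\pi^{-1}(S')\cap S=\emptyset\big)\le\sum_{S,S'}\omega(S,S')\Big(1-\frac{|S|}m\Big)^{|S'|}.$$

Fix $|S|=i$, and put $u=1-i/m$ and $u_0=1/(1+\alpha)$. Apply (10) with $y=u$ and $x=(1-u)/(u\alpha)$, taking $x\to0$ or $x\to\infty$ when $u=1$ or $u=0$. The terms with $|S|=i$ then sum to at most $e^{m\Psi(u)}$, where
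$$\Psi(u)=-u\log u+(1-u)\log\frac\alpha{1-u}+\log(1+u^2b)=\log(1+\alpha)-\mathrm{kl}(u\|u_0)+\log(1+u^2b)$$
and $\mathrm{kl}$ is binary relative entropy. By Pinsker's inequality and $b<2$,
$$\Psi(u)\le\log(1+\alpha)-2(u-u_0)^2+bu^2\le\log(1+\alpha)+\frac{2b\,u_0^2}{2-b}.$$
Summing over $i$ and using Jensen's inequality,
$$\mathbb Ef_O(W)\le\tfrac m2\psi(\beta)+\tfrac12\log(m+1),\qquad \psi(\beta)=\log(1+P-\beta)+\frac{2c^2\beta}{(2-c^2\beta)(1+P-\beta)^2}. \tag{11}$$
We have $\psi(0)=\log(1+P)$ and
$$\psi'(0)=\frac{c^2-(1+P)}{(1+P)^2}<0.$$
Fix $0<\beta_0<\min\{P,2/c^2\}$ such that $\psi$ is strictly decreasing on $[0,\beta_0]$.

**Step 2: choosing $\mathcal O$.** Draw $m^5$ independent uniform signed permutations. They are distinct with probability tending to $1$.

On the feasible ball, each $f_O$ takes values in $[0,O(m)]$ and is $O(\sqrt m)$-Lipschitz in the Frobenius norm. The ball has a $1/m$-net of size $e^{O(m^2\log m)}$. At each net point, Hoeffding's inequality shows that the sample mean of $f_O$ exceeds $\mathbb Ef_O+1$ with probability $e^{-\Omega(m^3)}$. For large $m$ we may therefore fix a set $\mathcal O$ of size $m^5$ such that
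$$\frac1{|\mathcal O|}\sum_{O\in\mathcal O}f_O(W)\le\mathbb Ef_O(W)+2\quad\text{for all feasible }W. \tag{12}$$

**Step 3: choosing $\mathcal C$.** Draw $M=\lceil e^{Rm}\rceil$ independent codewords from $\gamma$. For $g$ uniform on them, let $V$ be the second moment matrix of $g$, and let $J_s=I(g;\sqrt s\,g+Z)$. We claim that, with probability tending to $1$,
$$V\preceq(1+\tfrac1m)I_m,\qquad\max_{g\in\mathcal C}\|g\|\le m,\qquad J_s=\tfrac m2\log(1+s)+o(m)\ \text{ for }s\in\{P,P'\}. \tag{13}$$
The first property follows from $\mathbb E\|V-I_m\|_F^2=m(m+1)/M$. The second follows from a union bound.

For the third, let $\imath_s$ be the information density of the channel $g\mapsto\sqrt s\,g+Z$ with input law $\gamma$. Condition on the transmitted codeword and the noise, and average over the other codewords inside the logarithm. Jensen's inequality gives
$$\mathbb EJ_s\ge-\mathbb E\log\big(M^{-1}+e^{-\imath_s}\big)\ge\mathbb E\min\{\log M,\imath_s\}-\log2\ge\tfrac m2\log(1+s)-O(\sqrt m).$$
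The last step holds because $\imath_s$ is a sum of $m$ i.i.d. terms with finite variance and mean $\frac12\log(1+s)\le R$.

In the other direction, $J_s\le\bar J_s:=\frac m2\log(1+s\operatorname{tr}V/m)$ and $\mathbb E\bar J_s\le\frac m2\log(1+s)$. Thus $\bar J_s-J_s$ is nonnegative and has mean $O(\sqrt m)$. Markov's inequality and $\operatorname{tr}V/m\to1$ in probability prove the claim.

Fix a codebook $\mathcal C$ that satisfies (13) and for which the $N=m^5M$ datapoints are distinct. The latter holds almost surely.

**Step 4: the local maximum.** Under the uniform distribution on the dataset, $g$ and $O$ are independent, and
$$\mathcal I(W)=I(O;Y)+I(g;Y\mid O).$$
The first term is at most $5\log m$. By the Gaussian maximum entropy bound and (13), the second is at most the average of $f_O(W)$ over $\mathcal O$, plus $\frac12$. With (11) and (12), this gives
$$\mathcal I(W)\le\tfrac m2\psi(\beta(W))+O(\log m)$$
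uniformly on the compact set $\mathcal U=\{W:\|W\|_F\le k,\ \beta(W)\le\beta_0\}$.

The encoder $(\sqrt P\,I_m,0)\in\mathcal U$ has information $J_P=\frac m2\psi(0)+o(m)$. Since $\psi(\beta_0)<\psi(0)$, for large $m$ any maximizer $W$ of $\mathcal I$ on $\mathcal U$ has $\beta(W)<\beta_0$. It is therefore a local maximum of (1), and
$$\mathcal I(W)\le\tfrac m2\log(1+P)+O(\log m).$$

Now take $B=(0,\,c^{-1}\sqrt{P'}\,I_m)$. Then $\|B\|_F^2=mP'/c^2\le\rho k^2$, and $\Gamma_B=O(m^2)$ by (13). Moreover,
$$\mathcal I(B)\ge I(g;\sqrt{P'}\,Og+Z\mid O)=J_{P'}=mR+o(m).$$
The theorem follows for any $0<\eta<R-\frac12\log(1+P)$. ∎

### A.7 Proof of Proposition 1

Let $k^2=m$ and $\mathcal R=\{\pm e_i\pm e_j:i<j\}\subset\mathbb R^m$. For $A\in\mathbb R^{m\times m}$ with $\|A\|_F^2\le m$ and $z\in\mathbb R^m$, consider the $n_0=|\mathcal R|+1\le2m^2$ labeled points $Au$ (for $u\in\mathcal R$) and $z$. Let $d(A,z)$ be the minimum distance between points with different labels. Then $d(I_m,0)=\sqrt2$.

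**A geometric barrier.** We claim that $d(A,z)<\sqrt2$ whenever $\|z\|=m^{-1/2}$.

Since $m\ge3$, every element of $\mathcal R$ is a difference of two elements of $\mathcal R$. Hence $d(A,z)^2$ is at most the minimum of $\|Au\|^2$ over $\mathcal R$. The average of $\|Au\|^2$ over $\mathcal R$ is $2\|A\|_F^2/m\le2$. So $d(A,z)<\sqrt2$ unless $\|Au\|^2=2$ for all $u\in\mathcal R$, which forces $A$ to be orthogonal.

If $A$ is orthogonal, some $u\in\mathcal R$ has $\langle Au,z\rangle\ge\|A^Tz\|_\infty\ge1/m$. Then $\|Au-z\|^2\le2-1/m$. This proves the claim. By compactness, the maximum of $d$ over these pairs $(A,z)$ is less than $\sqrt2$.

**An information barrier.** Let $J_a(A,z)$ be the mutual information between a uniform label and its point, scaled by $a$ and observed in unit noise. Let $\Phi$ be the normal distribution function. With $d=d(A,z)$,
$$\frac{\log2}{n_0}\,\Phi(-ad/2)\le\log n_0-J_a(A,z)\le n_0\,e^{-a^2d^2/8}.$$
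The lower bound comes from the event that one point of a closest pair is sent and the other is at least as likely. The upper bound follows from $\log(1+\sum_jx_j)\le\sum_j\sqrt{x_j}$, applied to the likelihood ratios.

Both bounds decay like $e^{-a^2d^2/8}$ up to polynomial factors in $a$. We may therefore fix $a$ so large that $J_a(I_m,0)$ exceeds the maximum of $J_a$ over $\|A\|_F^2\le m$ and $\|z\|=m^{-1/2}$.

**The dataset.** Take the $n_0K$ points
$$(au,\ j\ell)\ \text{ for }u\in\mathcal R,\qquad\text{and}\qquad(0,\ aL+j\ell),\qquad j=1,\dots,K,$$
in $\mathbb R^{m+1}$. Let $B=\sqrt\rho\,k\,e_{m+1}^T$. Given the label, $B$ observes $j$ through $K$ points with spacing $\sqrt\rho\,k\ell$. Fix $\ell$ so large that this gives $\mathcal I(B)\ge\log K-1$. The choice does not depend on $L$.

Now consider feasible encoders $W=(A,z/L)$ with $\|z\|\le m^{-1/2}$. They map the datapoints to $aAu+j\ell z/L$ and $az+j\ell z/L$. The output entropy is continuous in these finitely many vectors. Hence $\mathcal I(W)-J_a(A,z)\to0$ uniformly as $L\to\infty$.

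This compact set of encoders contains $(I_m,0)$. For large $L$, a maximizer of $\mathcal I$ over it therefore has $\|z\|<m^{-1/2}$, and so is a local maximum of (1). Its information is at most $\log n_0+1\le\log(2m^2)+1$. ∎
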